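# The Exact Mixing Rate of Stochastic Gradient Descent with Normalization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers of a scale-invariant loss, stochastic gradient descent (SGD) with learning rate $\eta$ and weight decay $\lambda$ mixes in function space in $\widetilde O(1/(\eta\lambda))$ steps. The limiting diffusion behind this result, due to Li, Wang and Yu [1], couples the direction of the weights to their norm, and the norm remembers past gradient noise. We ask how this feedback affects the speed of mixing, and answer exactly.

The norm can be eliminated: expectations in function space solve a closed parabolic equation in the direction alone. From this equation we prove that the relaxation rates are exactly the real parts of the eigenvalues of one explicit operator. That operator sees the noise covariance $\Sigma$ only through $\Sigma/\operatorname{tr}\Sigma$. If $\gamma$ is its spectral gap and $\eta\le\lambda\le1$, then reaching accuracy $\varepsilon$ above a discretization floor takes $(\ln(\lambda/\eta)+\gamma^{-1}\ln(1/\varepsilon))/(4\eta\lambda)$ steps to leading order. We also identify the equilibrium and characterize when it exists for degenerate noise.

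## 1 Introduction

Normalization layers make the sample losses $L_1,\dots,L_\Xi$ of a network invariant under rescaling of the parameter $x\in\mathbb R^D$. The network function then depends only on the direction $\bar x=x/\|x\|$. The norm still matters for SGD with weight decay (SGD+WD),

$$x_{k+1}=(1-\eta\lambda)x_k-\eta\nabla L_{\xi_k}(x_k),\qquad \xi_k\ \text{i.i.d. uniform},\tag{1}$$

because the direction moves with effective learning rate $\eta/\|x_k\|^2$. Gradient noise inflates the norm, a larger norm slows the direction, and the direction determines the noise.

The *Fast Equilibrium Conjecture* of Li, Lyu and Arora [2] predicts that the network function forgets its initialization in $\widetilde O(1/(\eta\lambda))$ steps. Li, Wang and Yu [1] proved it near a compact analytic manifold of minimizers. They showed that (1) converges to a diffusion on the manifold, and that this diffusion is ergodic. Their ergodicity proof is qualitative. They point out that the unknown mixing time of the diffusion keeps their result from determining when to decay the learning rate [1, Section 6.2].

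Their proof splits into two cases. If the trace of the noise covariance is constant on the unit-norm minimizers, the norm is deterministic. Otherwise the feedback loop is active, and they treat norm and direction together as a degenerate diffusion. The second case raises the question of this paper:

> *How does the feedback between the norm and the gradient noise change the rate at which the network function reaches equilibrium?*

### 1.1 Our Results

Let $\Gamma_1$ be the manifold of unit-norm minimizers and let $\beta=\operatorname{tr}\Sigma$. Let $\mathcal A$ generate the slow diffusion on $\Gamma_1$ obtained when $\Sigma$ is replaced by $\Sigma/\beta$ and the norm is held fixed (Definition 2.3). Let $\gamma$ be its spectral gap.

**Theorem 1.1** (Informal version of Theorems 4.1 and 5.1). *In the small learning rate limit, with $\|x_0\|=1$, the expectation $u=\mathbb E f(\bar x_k)$, as a function of the starting direction, solves*

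$$\Big(s+\frac1\beta\Big)\partial_su=\mathcal Au,\qquad s=\frac{\eta}{2\lambda}\big(e^{4\eta\lambda k}-1\big).$$

*Its worst-case distance from equilibrium has exact order $s^{-\gamma}\ln^m s$, where $m+1$ is the size of the largest Jordan block of $\mathcal A$ at the gap.*

Thus the norm compensates perfectly for the size of the noise at the level of rates, although it responds to the noise with a lag. Our **main contributions** are the following.

1. We eliminate the norm from the limiting diffusion without approximation (Theorem 4.1).
2. We find the exact convergence rate and all relaxation rates in function space (Theorems 5.1 and 5.2). They are unchanged when the noise is multiplied by any smooth positive function of the direction. We also give a dimension-free bound (Theorem 5.4).
3. We show that the same rate governs the iterates (1) at small positive learning rate, for every $\lambda\ge0$ with $\eta\lambda$ small (Theorem 5.5). The condition $\eta=O(\lambda)$ of [1] is not needed.
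4. For degenerate noise, we show that an equilibrium exists if and only if $\mathcal A$ has one (Theorem 5.7). The feedback does move the equilibrium, toward noisier minimizers than training at a fixed norm would select (Proposition 5.8).

## 2 Preliminary

**Notations.** Let $\mathbb S$ be the unit sphere and $L=\frac1\Xi\sum_\xi L_\xi$. Let $\sigma$ have columns $(\nabla L_\xi-\nabla L)/\sqrt\Xi$, and put $\Sigma=\sigma\sigma^\top$. We write $\partial^2F[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_{ij}F$ and $\pi(f)=\int f\,d\pi$. Positive constants $c,C$ may change from line to line. They depend on the losses but never on $\eta$, $\lambda$ or time.

**Assumption 2.1.** Each $L_\xi$ is scale invariant and $\mathcal C^\infty$ on $\mathbb R^D\setminus\{0\}$. The cone $\Gamma$ is a smooth manifold of local minimizers of $L$ on which $\operatorname{rank}\nabla^2L=\operatorname{codim}\Gamma$. The manifold $\Gamma_1=\Gamma\cap\mathbb S$ is compact, connected and of positive dimension. On $\Gamma_1$ the function $\beta=\operatorname{tr}\Sigma$ is positive, with extreme values $\beta_{\min}$ and $\beta_{\max}$.

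**Assumption 2.2.** For each $\theta\in\Gamma_1$, the quadratic form $\Sigma(\theta)$ is positive definite on $T_\theta\Gamma_1$.

Both assumptions are in force unless stated otherwise. The second is Assumption 5.2 of [1]. We do not assume analyticity.

Let $\Phi(x)$ be the limit of the gradient flow of $L$ started at $x$. It is smooth near $\Gamma$ [7]. Scale invariance gives $\langle x,\nabla L_\xi(x)\rangle=0$ and $\Sigma(x)=\Sigma(\bar x)/\|x\|^2$. It also gives $\Phi(x)=\|x\|\Phi(\bar x)$ with $\Phi(\bar x)\in\Gamma_1$.

### 2.1 The Limiting Diffusion in Polar Coordinates

This subsection uses only Assumption 2.1. The limiting diffusion of [1, Equation (13)] is the process on $\Gamma$ given by

$$dY=-\tfrac12Y\,dT+\tfrac12\partial^2\Phi(Y)[\Sigma(Y)]\,dT+\partial\Phi(Y)\sigma(Y)\,dW.\tag{2}$$

Set $\rho_t=\|Y(t/2)\|^4$ and $\theta_t=\overline Y(t/2)$. Late in training, one unit of $t$ corresponds to $1/(4\eta\lambda)$ steps.

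**Definition 2.3.** For smooth $f$ on $\Gamma_1$, put $\tilde f(x)=f(\Phi(\bar x))$ and

$$\mathcal Af(\theta)=\frac14\,\partial^2\tilde f(\theta)\Big[\frac{\Sigma(\theta)}{\operatorname{tr}\Sigma(\theta)}\Big].$$

We call the diffusion $\Theta$ generated by $\mathcal A$ the *noise-normalized diffusion*.

It solves an SDE with smooth coefficients, so its law is well defined. The second-order coefficient of $\mathcal A$ is $P\Sigma P/(4\beta)$, where $P$ is the orthogonal projection onto $T_\theta\Gamma_1$. Assumption 2.2 therefore says that $\mathcal A$ is elliptic.

**Lemma 2.4.** *The process $(\rho_t,\theta_t)$ has generator $\mathcal G=(\beta/\rho)\mathcal A+(\beta-\rho)\partial_\rho$.*

*Proof.* Given $F(\rho,\theta)$, let $\tilde F(x)=F(\|x\|^4,\Phi(\bar x))$. By Itô's formula, the generator in time $t$ sends $F$ to $-\frac14\langle x,\nabla\tilde F\rangle+\frac14\partial^2\tilde F[\Sigma]$. The first term is $-\rho\,\partial_\rho F$. Each column $v$ of $\sigma(x)$ is orthogonal to $x$, so $\|x+\epsilon v\|^4=\|x\|^4+2\epsilon^2\|x\|^2\|v\|^2+O(\epsilon^4)$. Summing over columns and using homogeneity gives

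$$\tfrac14\partial^2\tilde F[\Sigma]=\beta\,\partial_\rho F+(\beta/\rho)\mathcal AF\quad\text{on }\Gamma.\qquad\square\tag{3}$$

The next lemma is an instance of the Lamperti–Kiu time change [8, 9].

**Lemma 2.5.** *Define $S(s)$ by $\int_0^{S(s)}e^v\beta(\Theta_v)^{-1}dv=s$. Let $Q_s(\theta,\cdot)$ be the law of $\Theta_{S(s)}$ when $\Theta_0=\theta$. Then $\theta_t$ has law $Q_s(\theta_0,\cdot)$ with $s=(e^t-1)/\rho_0$.*

*Proof.* Let $v(t)=\int_0^t\beta(\theta_\tau)/\rho_\tau\,d\tau$. The process defined by $\Theta_{v(t)}=\theta_t$ has generator $\mathcal A$. Since $\dot\rho=\beta-\rho$, we have $v(t)=t+\ln(\rho_t/\rho_0)$. Therefore
$$\frac{d}{dt}\int_0^{v(t)}\frac{e^v\,dv}{\beta(\Theta_v)}=\frac{e^{v(t)}}{\rho_t}=\frac{e^t}{\rho_0}.\qquad\square$$

In particular, the law $\mu_{T,x_{\rm init}}$ of [1, Theorem 5.5] is $Q_s(\Phi(\bar x_{\rm init}),\cdot)$ with $s=(e^{2T}-1)/\|x_{\rm init}\|^4$.

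## 3 Warm-up: Constant Trace Case

If $\beta$ is constant, then $S(s)=\ln(1+\beta s)$ is deterministic and
$$Q_s=e^{\ln(1+\beta s)\mathcal A}.$$
The equilibrium is the invariant law of $\mathcal A$, and the convergence exponent is its spectral gap. Differentiating shows that $u=Q_sf$ satisfies $(s+1/\beta)\partial_su=\mathcal Au$.

For nonconstant $\beta$, the formula for $Q_s$ fails and the equilibrium changes. We show next that the differential equation nevertheless holds as written.

## 4 A Closed Equation for the General Case

**Challenges.** In general $S(s)$ depends on the whole path of $\Theta$. Equations for moments do not close either, because

$$\mathcal G(\rho^nf)=\rho^{n-1}\beta(\mathcal A+n)f-n\rho^nf.\tag{4}$$

So the evolution of $\mathbb Ef(\theta_t)$ involves $\rho^{-1}$, whose evolution involves $\rho^{-2}$, and so on.

Nor can a sharp rate always be deduced from the mixing of $Y$. By the Fredholm alternative, either $(\mathcal A+1)g=1/\beta$ is solvable or $(\mathcal A+1)g=0$ has a nonzero solution. By (4), $\rho g-1$ in the first case and $\rho g$ in the second is an eigenfunction of $\mathcal G$ with eigenvalue $-1$. Hence $Y$ always has a mode that decays exactly like $e^{-t}$. The direction can converge much faster, as Section 6 shows.

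**Our Strategy.** We fix the time of observation and use as a clock the *remaining* training time, measured in units set by the current norm. This quantity decreases strictly and vanishes at the time of observation. Its speed depends only on its own value and the current direction, so it replaces both the time and the norm.

**Theorem 4.1** (Elimination of the norm). *For every $f\in\mathcal C(\Gamma_1)$, the function $u(s,\theta)=Q_sf(\theta)$ is the unique solution of*

$$\Big(s+\frac1{\beta(\theta)}\Big)\partial_su=\mathcal Au,\qquad u(0,\cdot)=f.\tag{5}$$

*Proof.* By uniform approximation and the maximum principle, we may take $f$ smooth. Equation (5) is parabolic, so it has a unique smooth solution $u$. Fix $s$ and put

$$s_v=e^{-v}\Big(s-\int_0^v\frac{e^{\tau}\,d\tau}{\beta(\Theta_\tau)}\Big),\qquad 0\le v\le S(s).$$

Then $s_0=s$, $s_{S(s)}=0$ and $ds_v/dv=-(s_v+1/\beta(\Theta_v))$. By Itô's formula and (5), $u(s_v,\Theta_v)$ is a bounded martingale up to the stopping time $S(s)\le\ln(1+\beta_{\max}s)$. Optional stopping gives $u(s,\theta)=\mathbb E_\theta f(\Theta_{S(s)})$. $\square$

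## 5 Mixing to Equilibrium

Proofs omitted from this section are in Appendices B–D.

Let $\nu$ be the invariant law of $\mathcal A$. Let $z_1,z_2,\dots$ be the nonzero eigenvalues of $-\mathcal A$, repeated according to algebraic multiplicity, and put $\gamma=\min_j\operatorname{Re}z_j>0$. Let $m+1$ be the size of the largest Jordan block among the eigenvalues with real part $\gamma$. If $\mathcal A$ is reversible, then $m=0$. Define

$$R(s)=(1+s)^{-\gamma}\ln^m(e+s).$$

### 5.1 Continuous-time Analysis

**Theorem 5.1** (Exact rate). *There is a probability measure $\pi$ on $\Gamma_1$ such that, for all $s\ge0$,*

$$cR(s)\le\sup_\theta\|Q_s(\theta,\cdot)-\pi\|_{\rm TV}\le CR(s).$$

*Moreover, there are finitely many smooth real functions $f_i$ with $\max_i\|Q_sf_i-\pi(f_i)\|_\infty\ge cR(s)$ for all $s\ge 0$.*

The correspondence extends past the gap.

**Theorem 5.2** (Relaxation rates). *Let $b>0$ differ from every $\operatorname{Re}z_j$. Then*

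$$F_b=\{f\in\mathcal C(\Gamma_1):\ \|Q_sf-\pi(f)\|_\infty=O(s^{-b})\text{ as }s\to\infty\}$$

*is a closed subspace of codimension exactly $\#\{j:\operatorname{Re}z_j<b\}$.*

So every mode of $\mathcal A$ is visible in function space, while the norm mode of Section 4 contributes nothing to the count. Since $\mathcal A$ depends only on $\Sigma/\operatorname{tr}\Sigma$, we obtain the following.

**Corollary 5.3.** *Replace $\Sigma(\theta)$ by $\kappa(\theta)\Sigma(\theta)$ for any smooth $\kappa>0$. Then $\gamma$, $m$ and all the codimensions in Theorem 5.2 are unchanged.*

The constants in Theorem 5.1 are not explicit. For an explicit bound, let $\mathcal E(f)=-\nu(f\mathcal Af)$ and $\gamma_{\rm P}=\inf_f\mathcal E(f)/\operatorname{Var}_\nu f$. In the reversible case $\gamma_{\rm P}=\gamma$, so the exponent below is then sharp.

**Theorem 5.4** (Dimension-free bound). *For all real $f\in\mathcal C(\Gamma_1)$ and $s\ge0$,*

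$$\|Q_sf-\pi(f)\|_{L^2(\nu)}\le3\|f\|_\infty\Big(\frac2{1+\beta_{\min}s}\Big)^{\gamma_{\rm P}}.$$

In this bound, a region of very weak noise costs only an additive delay of about $\ln(1/\beta_{\min})/(4\eta\lambda)$ steps.

### 5.2 Discrete-time Analysis

We take $\|x_0\|=1$; other initial norms reduce to this case by rescaling $\eta$ and $\lambda$. Put

$$h=\max\{\eta,\sqrt{\eta\lambda}\},\qquad s(K)=2\eta^2\sum_{j=0}^{K-1}(1-\eta\lambda)^{-4j-2}.$$

The iterates have finitely supported laws, so we measure distance with smooth test functions. For $\mathcal N\subset\mathbb S$, let

$$\Delta_K=\sup_{x_0\in\mathcal N}\ \sup_{\|f\|_{\mathcal C^7(\mathbb S)}\le1}|\mathbb Ef(\bar x_K)-\pi(f)|.$$

**Theorem 5.5** (Exact mixing of SGD+WD). *There are a neighborhood $\mathcal N$ of $\Gamma_1$ in $\mathbb S$ and $h_0>0$ such that, for all $\eta>0$ and $\lambda\ge0$ with $h\le h_0$ and all $K\ge0$,*

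$$cR(s(K))-e_K\le\Delta_K\le CR(s(K))+e_K,\qquad e_K=C\big(\sqrt h+Ke^{-c/h}\big).$$

**Corollary 5.6.** *Let $K_\varepsilon=\min\{K:\Delta_K\le\varepsilon\}$, where $C\sqrt h\le\varepsilon\le c$. If $\eta\le\lambda\le1$, then*

$$K_\varepsilon=\frac1{4\eta\lambda}\Big(\ln\frac\lambda\eta+\frac1\gamma\ln\frac1\varepsilon+\frac m\gamma\ln\ln\frac1\varepsilon+O(1)\Big).$$

*If $\lambda=0$, then $K_\varepsilon\asymp\eta^{-2}\big(\varepsilon^{-1}\ln^m(1/\varepsilon)\big)^{1/\gamma}$.*

*Proof.* The claimed values are at most polynomial in $1/h$, and up to such $K$ we have $e_K\le\varepsilon/2$. Theorem 5.5 then gives $s(K_\varepsilon)\asymp(\varepsilon^{-1}\ln^m(1/\varepsilon))^{1/\gamma}$. For $\lambda=0$, use $s(K)=2\eta^2K$. For $\eta\le\lambda\le1$, use $s(K)\asymp(\eta/\lambda)((1-\eta\lambda)^{-4K}-1)$, together with $-\ln(1-\eta\lambda)=\eta\lambda(1+O(h^2))$ and $\lambda/\eta\le h^{-2}$. $\square$

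### 5.3 The Equilibrium

**Theorem 5.7** (Degenerate noise). *Suppose only Assumption 2.1, and fix $\theta_0\in\Gamma_1$. Then $Q_s(\theta_0,\cdot)$ has a weak limit $\pi$ as $s\to\infty$ if and only if the law of $\Theta_v$ started at $\theta_0$ has a weak limit $\nu$ as $v\to\infty$. Each limit determines the other, by a rule independent of $\theta_0$.*

*Explicitly, let $(\Theta^*_v)_{v\in\mathbb R}$ be the stationary $\mathcal A$-diffusion with marginal $\nu$. Then $\pi$ is the law of $\Theta^*_a$, where $a$ solves*

$$\int_{-\infty}^a\frac{e^v\,dv}{\beta(\Theta_v^*)}=1.$$

Hence the direction in (2) converges to an equilibrium independent of its initialization exactly when the noise-normalized diffusion does.

Now restore Assumption 2.2. If the norm is held fixed, the generator of the direction is a constant multiple of $\beta\mathcal A$. Its invariant law is $\mu\propto\beta^{-1}\nu$.

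**Proposition 5.8.** *We have $\beta_{\min}/\beta\le d\pi/d\nu\le\beta_{\max}/\beta$ and*

$$\mu(\beta)\le\pi(\beta)\le\nu(\beta).$$

*Both inequalities in the display are strict unless $\beta$ is constant.*

## 6 Examples

**The Normalized Linear Model.** Following [1, Section 6.1], take $L(x)\propto\sum_{i=1}^{D-2}\langle\bar x-\bar x^*,y_i\rangle^2$. The inputs $y_i$ are linearly independent and their span does not contain $x^*$. Then $\Gamma_1$ is a circle, whose radius $r$ is the distance from $\bar x^*$ to that span.

Let $\Sigma(\theta)=\kappa(\theta)(I-\theta\theta^\top)$ on $\mathbb S$, for any smooth $\kappa>0$. The experiment in [1] has constant $\kappa$. Every such covariance arises from finitely many samples. Indeed, Nash's embedding theorem writes it as $\sum_{i=1}^n\nabla g_i\nabla g_i^\top$, and one can take the $2n$ losses $L\pm\sqrt n\,g_i(\bar x)$.

The operator $\mathcal A$ does not depend on $\kappa$, and it commutes with the rotations and reflections of the circle. Its second-order coefficient then identifies it as $\gamma\,\partial_\varphi^2$ in the angle $\varphi$, with

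$$\gamma=\frac1{4(D-1)r^2}.$$

So for every $\kappa$, the distance to equilibrium decays at rate $\eta\lambda/((D-1)r^2)$ per step. For small $r$ we have $\gamma>1$, and the network function equilibrates faster than the weights.

**Freezing the Norm Gives the Wrong Rate.** A tempting approximation fixes $\rho$ at its self-consistent value $\mu(\beta)$. In this example it predicts the exponent $\inf_f\mathcal E(f)/\operatorname{Var}_\mu f$. Let $|\varphi|$ be the angular distance from a base point. Cauchy–Schwarz gives $\operatorname{Var}_\mu f\le\mu(|\varphi|)\int f'^2d\varphi$, so the prediction is at least a universal constant times $\gamma/\mu(|\varphi|)$. As $1/\kappa$ concentrates at the base point, the prediction exceeds the true exponent by an arbitrarily large factor.

**When the Function Is Slower Than the Norm.** For a general loss with reversible $\mathcal A$, summing $\mathcal E(f)\ge\gamma\operatorname{Var}_\nu f$ over the coordinate functions gives

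$$\gamma\le\frac{\nu\big(\operatorname{tr}(P\Sigma P)/\operatorname{tr}\Sigma\big)}{4\big(1-\|\int\theta\,d\nu\|^2\big)}.$$

If $\nu$ is centered, the rate per step is thus at most $\eta\lambda$ times the average fraction of the noise that is tangent to $\Gamma_1$. By contrast, $\rho_t$ approaches $[\beta_{\min},\beta_{\max}]$ at rate at least $4\eta\lambda$ per step. This is consistent with [1, Figure 1], where the norm settles well before the test accuracy after decay does.

## 7 Related Work

**Fast Equilibrium Conjecture.** The conjecture is from [2]. Wang and Wang [3] treated an SDE model with isolated minima. The closest work is [1], which derived (2) using the framework of [5, 6] and proved its ergodicity. Li, Wang and Wang [4] removed the analyticity and single-basin assumptions, and showed that trajectories stay in a basin for exponential time. Sadrtdinov et al. [14] describe stationary laws under isotropic or constant-trace noise. To our knowledge, equation (5), the exact rates for nonconstant trace, and their invariance under rescaling of the noise are new.

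**Self-similar Markov Processes.** It is shown in [1] that (2) is a rescaling of the diffusion without weight decay. That diffusion is self-similar, which makes (2) a process of Ornstein–Uhlenbeck type, as studied in one dimension by Bertoin [12]. The "if" part of Theorem 5.7 and its formula for $\pi$ are analogues of the entrance-law theorems of Bertoin and Yor [10] and Kyprianou et al. [11]. Patie and Savov [13] developed the spectral theory of the one-dimensional case, which has no angular component.

**Techniques.** Appendix B follows the classical method for asymptotically autonomous equations of Levinson [20] and Agmon and Nirenberg [21]. Appendix C uses the backward equation as a test function, as in Talay and Tubaro [16], together with exponential drift bounds in the style of Hajek [22]. Gu et al. [15] proved quantitative weak approximations by slow diffusions on bounded time intervals.

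## 8 Conclusion and Future Work

The feedback between the weight norm and the gradient noise shifts the equilibrium of SGD+WD, but its relaxation rates are exactly those of the noise-normalized diffusion. Our results concern one basin and one scaling symmetry. With several separately normalized groups, our clock removes only the common scale, and the exact rates remain open. We also do not know whether the floor $\sqrt h$ in Theorem 5.5 is optimal.

## A Preliminaries on Parabolic Equations

Consider $\partial_tw=\mathcal L_tw$ on $\Gamma_1$. Here $\mathcal L_t$ is a uniformly elliptic second-order operator whose coefficients are real and bounded together with all their derivatives. We use the following classical facts. Their constants depend only on the ellipticity and coefficient bounds.

**(P1) Well-posedness [17].** Continuous data give a unique solution. It is represented by a kernel that is smooth at distinct times and solves the adjoint equation in the initial variables. If $\mathcal L_t1=0$, the kernel is Markov.

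**(P2) Schauder estimates [17].** Each derivative of $w$ at time $t$ is bounded by a constant times $\sup_{[t-1,t]}\|w\|_\infty$. On a bounded time interval starting from data $g$, we have $\|\partial_t^i\nabla^jw\|_\infty\le C\|g\|_{\mathcal C^{2i+j+1}}$.

**(P3) Backward uniqueness [18].** A smooth solution on $[t_1,t_2]$ that vanishes at $t_2$ vanishes identically.

**(P4) Spectrum.** For $t>0$, $e^{t\mathcal A}$ has a smooth positive kernel and is therefore compact. The invariant law $\nu$ is unique, and $0$ is a simple eigenvalue. The other eigenvalues have negative real part, finitely many lie in each right half-plane, and there are infinitely many in total [19]. Generalized eigenfunctions are smooth.

## B Omitted Proofs in Section 5.1

### B.1 Proofs of Theorems 5.1 and 5.2

We work in $X=\mathcal C(\Gamma_1;\mathbb C)/\mathbb C$, with norm $\|g\|=\inf_{z\in\mathbb C}\|g-z\|_\infty$.

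Call $b\ge0$ *regular* if it differs from every $\operatorname{Re}z_j$. For such $b$, let $E_b\subset X$ be the sum of the generalized eigenspaces with $\operatorname{Re}z_j<b$, and let $\Pi_b$ be the spectral projection onto it. By compactness and the spectral radius formula, there is $\delta>0$ such that for $t\ge0$,

$$\|e^{t\mathcal A}(1-\Pi_b)\|\le Ce^{-(b+\delta)t},\qquad\|e^{-t\mathcal A}\Pi_b\|\le Ce^{(b-\delta)t}.\tag{6}$$

In particular, $e^{t\mathcal A}g=O(e^{-bt})$ implies $\Pi_bg=0$.

Put $w(t)=u(e^t,\cdot)$ for $t\ge0$. Equation (5) becomes $(1+e^{-t}/\beta)\partial_tw=\mathcal Aw$, to which (P1) and (P2) apply uniformly in $t\ge0$. Equivalently,

$$\partial_tw=\mathcal Aw+J(t),\qquad J(t)=-e^{-t}\beta^{-1}\partial_tw.\tag{7}$$

Let $w$ be any solution on $[t_0,\infty)$, where $t_0\ge0$. Constants are solutions, so $\|w(t)\|$ is nonincreasing by (P1). Applying (P2) to $w$ minus a constant gives

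$$\|J(t)\|\le Ce^{-t}\|w(t-1)\|,\qquad t\ge t_0+1,\tag{8}$$

with $C$ independent of $t_0$. Write $N_a(w)=\sup_{t\ge t_0}e^{at}\|w(t)\|$. Let $G_a(t_0)\subset X$ be the space of initial values $w(t_0)$ for which $N_a(w)<\infty$.

**Lemma B.1.** *Let $0\le a<b<a+1$, with $b$ regular. There is a linear map $\Omega:G_a(t_0)\to E_b$ such that the solution with $w(t_0)=g$ satisfies*

$$\|\Omega g\|+\sup_{t\ge t_0}e^{bt}\|w(t)-e^{t\mathcal A}\Omega g\|\le C_{a,b,t_0}N_a(w).$$

*Proof.* Let $t_1=t_0+1$. By (8), $\|J(\tau)\|\le CN_a(w)e^{-(a+1)\tau}$ for $\tau\ge t_1$. So, by (6), the integral in

$$\Omega g=e^{-t_1\mathcal A}\Pi_bw(t_1)+\int_{t_1}^\infty e^{-\tau\mathcal A}\Pi_bJ(\tau)\,d\tau$$

converges, and $\|\Omega g\|\le CN_a(w)$. For $t\ge t_1$, Duhamel's formula expresses $w(t)-e^{t\mathcal A}\Omega g$ as

$$e^{(t-t_1)\mathcal A}(1-\Pi_b)w(t_1)+\int_{t_1}^te^{(t-\tau)\mathcal A}(1-\Pi_b)J(\tau)\,d\tau-\int_t^\infty e^{(t-\tau)\mathcal A}\Pi_bJ(\tau)\,d\tau.$$

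By (6), each term has norm at most $CN_a(w)e^{-bt}$. On $[t_0,t_1]$ the bound is immediate. $\square$

**Lemma B.2.** *For regular $b$, the space $G_b(t_0)$ is closed and has codimension at most $\dim E_b$. On it, $N_b(w)\le C_{b,t_0}\|w(t_0)\|$.*

*Proof.* The claim holds for $b=0$, since $G_0=X$ and $E_0=\{0\}$. It suffices to pass from a regular $a$ to a regular $b\in(a,a+1)$.

By the claim for $a$, the map $\Omega$ is bounded on $G_a$. For $g\in G_a$, Lemma B.1 gives $e^{t\mathcal A}\Omega g=O(e^{-at})$, so $\Pi_a\Omega g=0$. Hence $\Omega$ has rank at most $\dim E_b-\dim E_a$. Lemma B.1 and (6) also show that $G_b=\ker\Omega$, and that $N_b\le CN_a$ on this kernel. This proves the claim for $b$. $\square$

The next two lemmas show that no mode is lost.

**Lemma B.3.** *For regular $b$ and sufficiently large $t_0$, we have $G_b(t_0)\cap E_b=\{0\}$.*

*Proof.* Let $w(t_0)$ lie in the intersection, and put $N=e^{-bt_0}N_b(w)<\infty$. Constants in this proof do not depend on $t_0$.

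The space $E_b$ is finite-dimensional and consists of smooth functions. So (P2) gives $\|\partial_tw\|_\infty\le C\|w(t_0)\|\le CN$ on $[t_0,t_0+1]$. Together with (8), this yields

$$\|J(t)\|\le Ce^{-t_0}Ne^{-b(t-t_0)}\qquad(t\ge t_0).$$

Integrate the $(1-\Pi_b)$ component of (7) forward from $t_0$, where it vanishes. Integrate the $\Pi_b$ component backward from infinity; the boundary term vanishes by (6). We obtain

$$w(t)=\int_{t_0}^te^{(t-\tau)\mathcal A}(1-\Pi_b)J(\tau)\,d\tau-\int_t^\infty e^{(t-\tau)\mathcal A}\Pi_bJ(\tau)\,d\tau.$$

Now (6) gives $N\le Ce^{-t_0}N$, so $N=0$ when $t_0$ is large. $\square$

**Lemma B.4.** *For each $s>0$, the operator $Q_s$ has dense range in $\mathcal C(\Gamma_1)$.*

*Proof.* Let a finite measure $\omega$ annihilate the range. Let $Q_{s,\tau}$ be the solution operator of (5) from time $\tau$ to time $s$. By (P1), the measures $\omega Q_{s,\tau}$, $0\le\tau<s$, have smooth densities $p_\tau$ satisfying
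$$-\partial_\tau p_\tau=\mathcal A^*\big(p_\tau/(\tau+1/\beta)\big).$$
This equation is parabolic in the direction of decreasing $\tau$, and $p_0=0$. By (P3), $p_\tau=0$ for all $\tau<s$. Letting $\tau\uparrow s$ gives $\omega=0$. $\square$

*Proof of Theorem 5.2.* Lemma B.2 with $0<b<\gamma$ shows that $\|Q_sf\|\to0$ in $X$ for every $f$. For real $f$, the maximum of $Q_sf$ is nonincreasing in $s$ and the minimum is nondecreasing. Hence $Q_sf$ converges uniformly to a constant $\pi(f)$, and this defines a probability measure $\pi$. The maximum principle also gives

$$\|Q_sf\|\le\|Q_sf-\pi(f)\|_\infty\le2\|Q_sf\|.\tag{9}$$

Now fix a regular $b$ and a large $t_0$. By (9), $F_b$ is the kernel of the continuous map $\mathcal C(\Gamma_1)\to X/G_b(t_0)$ induced by $Q_{e^{t_0}}$. By Lemmas B.2 and B.3, the target has dimension exactly $\dim E_b$. The map has dense range by Lemma B.4, so it is onto. $\square$

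*Proof of Theorem 5.1.* Choose $0\le a<\gamma<b<a+1$ so that no $\operatorname{Re}z_j$ lies in $(\gamma,b]$. Take $t_0=0$. Then $G_a=X$, and Lemmas B.1 and B.2 give a bounded map $\Lambda=\Omega Q_1:\mathcal C(\Gamma_1)\to E_b$ with

$$\|Q_{e^t}f-e^{t\mathcal A}\Lambda f\|\le Ce^{-bt}\|f\|_\infty\qquad(t\ge0).\tag{10}$$

By the Jordan form, the operator norm of $e^{t\mathcal A}$ on $E_b$ has exact order $(1+t)^me^{-\gamma t}$. With (9), this proves the upper bound for $s\ge1$. For $s\le1$ it is trivial.

The kernel of $\Lambda$ is $F_b$, which has codimension $\dim E_b$ by Theorem 5.2. Thus $\Lambda$ is onto. By density, there are finitely many smooth real $f_i$ whose images span $E_b$ over $\mathbb C$. Then $\max_i\|e^{t\mathcal A}\Lambda f_i\|\ge c(1+t)^me^{-\gamma t}$. By (10), $\max_i\|Q_sf_i\|\ge cR(s)$ for large $s$. Since $\|Q_sf_i\|$ is nonincreasing, this extends to all $s\ge0$ with a smaller $c$. Now apply (9). $\square$

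### B.2 Proof of Theorem 5.4

Assume $\|f\|_\infty\le1$ and put $B=1/\beta_{\min}$. The bound is trivial for $s\le B$, so let $s\ge B$.

Let $\omega_s=(s+1/\beta)\nu$, so that $s\nu\le\omega_s\le(s+B)\nu$. Let $a_s$ be the $\omega_s$-average of $u=Q_sf$, and put $V(s)=\int(u-a_s)^2d\omega_s$. By (5) and the invariance of $\nu$,

$$V'=-2\mathcal E(u)+\nu\big((u-a_s)^2\big)\le-2\mathcal E(u)+V/s.$$

Since $a_s$ minimizes the weighted square error, $V\le(s+B)\operatorname{Var}_\nu u\le(s+B)\mathcal E(u)/\gamma_{\rm P}$. Therefore $(V/s)'\le-2\gamma_{\rm P}(V/s)/(s+B)$. As $V(B)/B\le2$, we get

$$\|u-a_s\|_{L^2(\nu)}\le\sqrt{V/s}\le M(s):=\sqrt2\Big(\frac{2B}{s+B}\Big)^{\gamma_{\rm P}}.$$

Differentiating the identity $\int(u-a_s)\,d\omega_s=0$ gives $a_s'\,\omega_s(\Gamma_1)=\nu(u-a_s)$. The same identity gives $s\,\nu(u-a_s)=-\nu((u-a_s)/\beta)$. Hence $|a_s'|\le BM(s)/s^2$.

Since $a_s\to\pi(f)$ and $M$ decreases, $|a_s-\pi(f)|\le BM(s)/s\le M(s)$. The total error is at most $2M(s)$, and $2\sqrt2<3$. $\square$

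## C Proof of Theorem 5.5

Subtract a constant so that $L=0$ on $\Gamma$. By the rank condition, $\Gamma_1$ has a compact tubular neighborhood $\mathcal T\subset\mathbb S$ on which $\Phi$ is smooth, $\operatorname{tr}\Sigma\ge\beta_{\min}/2$, and

$$L\asymp\|\nabla L\|^2\asymp\operatorname{dist}(x,\Gamma_1)^2\asymp\|x-\Phi(x)\|^2.$$

Choose $\ell_*>0$ such that $\{x\in\mathcal T:L\le3\ell_*\}$ lies in the interior of $\mathcal T$. Set $\mathcal N=\{x\in\mathcal T:L\le\ell_*\}$.

We prove that for small $h$, $x_0\in\mathcal N$ and $\|f\|_{\mathcal C^7}\le1$,

$$\big|\mathbb Ef(\bar x_K)-Q_{s(K)}f(\Phi(x_0))\big|\le e_K+C\sqrt{L(x_0)}\,(1+s(K))^{-c/h}.\tag{11}$$

Together with Theorem 5.1, this implies the theorem. For the upper bound, the last term is at most $CR(s(K))$ when $h$ is small. For the lower bound, take $x_0\in\Gamma_1$, so that the last term vanishes, and use normalized smooth extensions of the $f_i$.

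The case $K=0$ of (11) is immediate, so let $K\ge1$. Put
$$q=1-\eta\lambda,\qquad \eta_k=\frac{\eta}{q\|x_k\|^2},\qquad g_k=\nabla L_{\xi_k}(\bar x_k),\qquad \ell_k=L(\bar x_k).$$
The vector $g_k$ is bounded and orthogonal to $\bar x_k$, and $x_{k+1}=q\|x_k\|(\bar x_k-\eta_kg_k)$. Hence

$$\eta_{k+1}=\frac{q^{-2}\eta_k}{1+\eta_k^2\|g_k\|^2},\qquad\ell_{k+1}\le\ell_k-\eta_k\langle\nabla L(\bar x_k),g_k\rangle+C\eta_k^2.\tag{12}$$

Fix $C_0\ge2$ with $C_0^2\beta_{\min}\ge16$. Let $\zeta$ be the first $k$ with $\eta_k>2C_0h$ or $\ell_k>2\ell_*$, and put $n=K\wedge\zeta$. Steps before $\zeta$ have size $O(h)$, so $\bar x_k\in\mathcal T$ for $k\le\zeta$. One-step estimates below are for $k<n$, and $\mathbb E_k$ denotes conditioning on $x_0,\dots,x_k$. Note that $\mathbb E_k\|g_k\|^2\ge\beta_{\min}/2$. Throughout, $\alpha>0$ is a sufficiently small constant.

**Step 1: $\mathbb P(\zeta\le K)\le CKe^{-c/h}$.** By (12), the increment of $\ln\eta_k$ is $O(h^2)$ and is at most $3h^2-\eta_k^2\|g_k\|^2/2$. When $\eta_k\ge C_0h$, its conditional mean is at most $-h^2$.

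Let $Z_k=(\eta_k/(C_0h))^{\alpha/h^2}$, so that $Z_0\le1$. If $\eta_k\ge C_0h$, then $\mathbb E_kZ_{k+1}\le(1-\alpha+C\alpha^2)Z_k\le Z_k$. Otherwise $Z_{k+1}\le C$. Thus $\mathbb EZ_n\le1+CK$.

For the loss, Hoeffding's lemma, (12) and $\eta_k\le2C_0h$ give

$$\ln\mathbb E_ke^{\alpha(\ell_{k+1}-\ell_k)/h}\le\frac{\alpha\eta_k}h\Big(-\tfrac12\|\nabla L(\bar x_k)\|^2+Ch\Big).$$

This is nonpositive when $\ell_k\ge C'h$, for a suitable $C'$. Otherwise $\ell_{k+1}=O(h)$. Hence $\mathbb Ee^{\alpha\ell_n/h}\le e^{\alpha\ell_*/h}+CK$. Markov's inequality, applied to both estimates, proves the claim.

**Step 2: the discrete clock.** For $0\le k\le K$, put $s_k=2\eta_k^2\sum_{j=0}^{K-k-1}q^{-4j}$. Then $s_0=s(K)$, $s_K=0$, and by (12),

$$s_{k+1}=\frac{s_k-2\eta_k^2}{(1+\eta_k^2\|g_k\|^2)^2}.\tag{13}$$

For small $h$, the decrement $s_k-s_{k+1}$ therefore lies between $\eta_k^2(1+s_k\|g_k\|^2)$ and twice that amount.

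Fix $p\in[\gamma/2,\alpha/h]$ and put $\psi_k=(1+s_k)^{-p}\le1$. Convexity and the bounds on the decrement give

$$\mathbb E_k\psi_{k+1}-\psi_k\ge cp\,\eta_k^2\psi_k,\qquad\psi_{k+1}\le(1+Cp\,\eta_k^2)\psi_k.$$

Also, $\mathbb E_k\ell_{k+1}\le(1-c\eta_k)\ell_k+C\eta_k^2$ by (12), and $p\eta_k^2\le2C_0\alpha\eta_k$. For small $\alpha$ it follows that

$$\mathbb E_k[\ell_{k+1}\psi_{k+1}]\le(1-c\eta_k)\ell_k\psi_k+C\eta_k^2\psi_k.$$

Summing over $k<n$, we obtain, with constants independent of $p$,

$$\mathbb E\sum_{k<n}\eta_k^2\psi_k\le\frac Cp,\qquad\mathbb E[\ell_n\psi_n]+c\,\mathbb E\sum_{k<n}\eta_k\ell_k\psi_k\le\ell_0\psi_0+\frac Cp.\tag{14}$$

Taking $p=\alpha/h$ and using $\psi_K=1$ gives

$$\mathbb E[\ell_K;\zeta>K]\le\ell_0(1+s(K))^{-\alpha/h}+Ch.\tag{15}$$

From now on take $p=\gamma/2$. By Cauchy–Schwarz, (14) and $\eta_k\le2C_0h$,

$$\mathbb E\sum_{k<n}\eta_k^2\psi_k\big(\sqrt{\ell_k}+\eta_k\big)\le C\sqrt h.\tag{16}$$

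**Step 3: comparison with the closed equation.** Let $u=Q_sf$ and
$$H(s,x)=u\big(s/\|x\|^4,\Phi(\bar x)\big)-\pi(f).$$
Apply (P2) to (5) for $s\le e$. For $s\ge e$, apply it to $w-\pi(f)$ and use Theorem 5.1. With the chain rule, this gives

$$|\partial_s^i\nabla_x^jH|\le C(1+s)^{-i-\gamma/2}\qquad(i+j\le3,\ \bar x\in\mathcal T,\ 1\le\|x\|\le2).\tag{17}$$

By (13), $H(s_{k+1},\bar x_{k+1})=H(s_k-2\eta_k^2,\ \bar x_k-\eta_kg_k)$. Taylor expansion at $(s_k,\bar x_k)$ shows that the conditional mean increment of $H(s_k,\bar x_k)$ is

$$-\eta_k\langle\nabla H,\nabla L\rangle+\eta_k^2\Big(\tfrac12\partial^2H[\Sigma+\nabla L\nabla L^\top]-2\partial_sH\Big)+O(\eta_k^3\psi_k).$$

The first term vanishes, because $\|x\|$ and $\Phi(\bar x)$ are constant along the gradient flow. On $\Gamma_1$ the bracket vanishes too, since (3) and (5) give

$$\tfrac14\partial^2H[\Sigma]=-\beta s\,\partial_su+\beta\mathcal Au=\partial_su.$$

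By (17), the bracket at $\bar x_k$ is therefore $O(\psi_k\sqrt{\ell_k})$. Summing and using (16),

$$|\mathbb EH(s_n,\bar x_n)-H(s(K),x_0)|\le C\sqrt h.$$

On $\{\zeta>K\}$ we have $H(s_n,\bar x_n)=f(\Phi(\bar x_K))-\pi(f)$, and $|f(\Phi(\bar x_K))-f(\bar x_K)|\le C\sqrt{\ell_K}$. Inequality (15) controls this difference in expectation. Step 1 controls the event $\{\zeta\le K\}$, since $f$ and $H$ are bounded. This proves (11). $\square$

## D Omitted Proofs in Section 5.3

For an SDE with smooth coefficients on a compact invariant set, the law of the path depends continuously on the initial law. So if the marginals converge as time tends to infinity, the time-shifted paths converge in law, locally uniformly on $\mathbb R$, to the stationary process with the limiting marginal. We use this fact twice.

*Proof of Theorem 5.7.* Suppose first that $\Theta_v$ converges in law to $\nu$. Then the paths $\Theta^{(s)}_v=\Theta_{\max(v+\ln s,\,0)}$ converge in law to $\Theta^*$. We have $\Theta_{S(s)}=\Theta^{(s)}_a$, where $a$ solves

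$$\int_{-\infty}^a\frac{e^v\,dv}{\beta(\Theta_v^{(s)})}=1+\frac1{s\beta(\theta_0)}.$$

Since $\beta$ is continuous and bounded above and below, the root $a$ depends continuously on the path and on the right-hand side. The continuous mapping theorem gives the convergence of $Q_s(\theta_0,\cdot)$ and the formula for $\pi$.

Conversely, suppose that $Q_s(\theta_0,\cdot)$ converges weakly to $\pi$. Start $(\rho_t,\theta_t)$ at $(1,\theta_0)$. Then $\rho_t$ stays in a compact subinterval of $(0,\infty)$. For smooth $f$ and integer $n\ge1$, equation (4) gives

$$\frac d{dt}\mathbb E[\rho_t^nf(\theta_t)]=-n\,\mathbb E[\rho_t^nf(\theta_t)]+\mathbb E\big[\rho_t^{n-1}(\beta(\mathcal A+n)f)(\theta_t)\big].$$

By induction on $n$, all these moments converge, to limits determined by $\pi$. By Stone–Weierstrass, $(\rho_t,\theta_t)$ converges in law to some $\pi_*$ determined by $\pi$. Hence its shifted paths converge as well.

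By the proof of Lemma 2.5, $\Theta_v=\theta_{v+a}$, where $a$ solves $a+\ln\rho_{v+a}=0$. The left side has slope $\beta/\rho\ge c$. So the root is unique and bounded, and it depends continuously on the shifted path within the closed set of paths obeying this slope bound. The continuous mapping theorem shows that $\Theta_v$ converges to a law determined by $\pi$. $\square$

*Proof of Proposition 5.8.* The law $\pi_*$ constructed above is invariant, has $\theta$-marginal $\pi$, and is supported on $\{\beta_{\min}\le\rho\le\beta_{\max}\}$. Let $\mathbb E$ denote expectation under $\pi_*$. Applying $\mathbb E[\mathcal GF]=0$ to $F=f(\theta)$, $F=\ln\rho$ and $F=\rho$ gives

$$\mathbb E[(\beta/\rho)\mathcal Af]=0,\qquad\mathbb E[\beta/\rho]=1,\qquad\mathbb E\rho=\mathbb E\beta.$$

By uniqueness of $\nu$, the first two identities imply $\nu(f)=\mathbb E[f\beta/\rho]$. This gives the density bounds. It also gives

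$$\mu(\beta)=\frac1{\nu(1/\beta)}=\frac1{\mathbb E[1/\rho]}\le\mathbb E\rho=\pi(\beta),\qquad\nu(\beta)-\pi(\beta)=\mathbb E\frac{(\beta-\rho)^2}\rho\ge0.$$

Equality in the first forces $\rho$ to be almost surely constant. Equality in the second forces $\beta=\rho$ almost surely. Since $\dot\rho=\beta-\rho$, in either case $\beta(\theta_t)=\rho_t$ is constant in time along the stationary process. Then $\theta$ is an $\mathcal A$-diffusion along which $\beta$ is constant. Its transition density is positive by (P4), so $\beta$ is constant on $\Gamma_1$. $\square$
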